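\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\def\remark#1{\medskip\noindent{\bf Remark #1\ }}
\def\proof{\noindent{\it Proof.\ }}
\def\qed{\hfill$\Box$\medskip}
\def\tr{\mathrm{tr}}
\def\cor{\mathrm{cor}}
\def\diag{\mathrm{diag}}
\def\op{\mathrm{op}}
\def\X{{\bf X}}
\def\Z{{\bf Z}}
\def\R{{\bf R}}
\def\K{{\bf K}}
\def\C{{\bf C}}
\def\I{{\bf I}}
\def\bb{{\boldsymbol\beta}}
\def\bms{{\boldsymbol\Sigma}}
\def\cH{\mathcal H}
\def\cP{\mathcal P}
\def\cW{\mathcal W}
\def\cB{\mathcal B}
\def\cL{\mathcal L}
\def\cS{\mathcal S}
\def\Sym{\mathbb S}
\def\la{\langle}
\def\ra{\rangle}
\def\cp{\mathop{\rightarrow}\limits^{p}}

\title{\bf The Range of a High-Dimensional Regression Test under Scalar Transformations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

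\begin{abstract}
The test of Zhong and Chen (2011) for high-dimensional regression coefficients depends on the units of the predictors, and Feng (2015) removed this dependence by standardizing them. We ask how large the dependence is. For normal predictors whose correlation matrix $\R$ has bounded eigenvalues, we find to first order the largest and smallest values of the studentized statistic over all choices of units. The dimension $p$ may grow at any rate relative to the sample size $n$. For independent predictors and $p=o(n^2)$, the two values are $0.895\sqrt p$ and $-0.446\sqrt p$. When $p$ is of order $n^2$, each is determined by a scalar equation that contains a chi-square term. Beyond a sharp threshold depending on $\R$, a change of units can reproduce exactly the test based on any other set of predictors. This happens whenever $p^2/\{n^2\tr(\R^2)\}$, the ratio that Feng required to vanish, has lower limit greater than one.

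\vspace{0.2cm}\noindent{\bf Keywords}: Gaussian comparison; High-dimensional data; Phase transition; Scale invariance; $U$-statistics.
\end{abstract}

\section{Introduction}

Regression models with far more predictors than observations are now routine in genomics, imaging and finance. The first question about such a model is usually whether the predictors matter at all, and the $F$-test cannot answer it when $p>n$. Goeman, van Houwelingen and Finos (2011) studied a score test that needs no matrix inverse. Zhong and Chen (2011) proposed a $U$-statistic of the same type and derived its normal limit. Feng (2015) pointed out that both tests change when a predictor is recorded in different units. He divided each predictor by its sample standard deviation and proved that the normal limit survives, under conditions that include $p^2/\{n^2\tr(\R^2)\}\to0$.

However, standardization selects one system of units and says nothing about the others. How far can the Zhong--Chen statistic of a given data set be moved by changing units alone? The answer measures the lack of invariance that motivated Feng's test. The two extreme values are also scalar-invariant statistics themselves, the upper one being that given by the union--intersection principle of Roy (1953). We determine both, under the null hypothesis and under a wide class of alternatives. We also find the dimension at which the units gain complete control of the test.

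We know of no earlier treatment of this question, but several lines of work are close to it. Cortes, Mohri and Rostamizadeh (2012) maximized a similar criterion, the centered alignment, over nonnegative combinations of kernels and reduced the problem to a quadratic program. Fan, Shao and Zhou (2018) studied the largest spurious correlation between a response and a sparse linear combination of predictors. Geometrically, our problem concerns the cone spanned by $p$ random rank-one matrices. For Gaussian vectors such problems are well understood; see Wendel (1962), Gardner (1988) and Amelunxen et al.\ (2014). For rank-one matrices, Luo et al.\ (2024) obtained a related threshold under a universality conjecture. The strongest rigorous results we know concern ellipsoid fitting, where, following Bandeira and Maillard (2025), the sharp threshold was proved by Misiakiewicz and Wen (2026), de la Cerda et al.\ (2026) and Koehler and Sohn (2026). These results assume that the rank-one matrices are independent.

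Here the rank-one matrices come from the predictors, so they are dependent. We allow any correlation matrix with bounded eigenvalues, without sparsity or mixing conditions, and the answer changes with the correlations. As in Misiakiewicz and Wen (2026), we condition on a low-rank or sparse part and apply a Gaussian comparison to the rest. The survival of a low-dimensional non-Gaussian term also has a precedent, in the random feature models of Wen et al.\ (2025). To handle dependence we do not replace the matrices one at a time. We compare the whole process at once by the interpolation of Peccati and Turchi (2023), and we choose the sparse part so that conditioning on it hardly affects the other predictors.

Section 2 defines the statistics and states the results. Section 3 gives numerical values of the limits. The proofs, and an extension to arbitrary responses, are in the Appendix.

\section{Test Statistics}

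Let $(\X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed with
\begin{align}\label{model}
Y_i=\alpha+\X_i'\bb+\varepsilon_i ,
\end{align}
where $\X_i\in\mathbb R^p$ has covariance matrix $\bms$ and correlation matrix $\R=(r_{kl})$. The hypothesis is $H_0:\bb=\bb_0$. Put $\Delta_i=Y_i-\X_i'\bb_0$. A change of units replaces $\X_i$ by $\C\X_i$ and $\bb_0$ by $\C^{-1}\bb_0$, where $\C=\diag(c_1,\ldots,c_p)$ is nonsingular, so it leaves $\Delta_i$ unchanged. In the new units, the Zhong--Chen statistic and the unbiased estimator of $\tr\{(\C\bms\C)^2\}$ are
\begin{align*}
Z_n(\C)&=\frac1{4P_n^4}\sum^*(\X_i-\X_j)'\C^2(\X_k-\X_l)(\Delta_i-\Delta_j)(\Delta_k-\Delta_l),\\
V_n(\C)&=\frac1{4P_n^4}\sum^*\{(\X_i-\X_j)'\C^2(\X_k-\X_l)\}^2 .
\end{align*}
The sums run over the $P_n^4=n!/(n-4)!$ quadruples of distinct indices. With $\hat\sigma^2$ the sample variance of the $\Delta_i$, the test compares
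\begin{align*}
Q_n(\C)=\frac{nZ_n(\C)}{\hat\sigma^2\sqrt{2V_n(\C)}}
\end{align*}
with a standard normal quantile. Zhong and Chen (2011) use $\C=\I_p$, and Feng (2015) takes $c_k^{-2}$ to be the sample variance of the $k$th predictor. We study
\begin{align*}
Q_n^+=\sup_{\C}Q_n(\C),\qquad Q_n^-=-\inf_{\C}Q_n(\C),
\end{align*}
where $\C$ ranges over all changes of units with $V_n(\C)>0$.

These statistics have a geometric form. Let $\Sym^n$ be the space of symmetric $n\times n$ matrices, with $\la A,B\ra=\tr(AB)$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ for the operator norm. Let $\cH\subset\Sym^n$ consist of the matrices with zero diagonal and zero row sums. Its dimension is
\[
d=n(n-3)/2 ,
\]
and the orthogonal projection $\cP$ onto it is the $U$-centering of Sz\'ekely and Rizzo (2014). Let $\X$ be the $n\times p$ data matrix and let $e$ be the unit vector proportional to $(\Delta_i-\bar\Delta)_{i\le n}$. We check in Section 4.2 that
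\begin{align}\label{geom}
Z_n(\C)=\frac{(n-1)\hat\sigma^2}{2d}\la\cP(\X\C^2\X'),\cP(ee')\ra,\qquad V_n(\C)=\frac{\|\cP(\X\C^2\X')\|^2}{2d}.
\end{align}
Hence
\begin{align}\label{cosine}
Q_n(\C)=\frac{n(n-1)}{2\sqrt d}\,\|\cP(ee')\|\,\rho(\C),
\end{align}
where $\rho(\C)$ is the cosine of the angle between $\cP(\X\C^2\X')$ and $\cP(ee')$. In particular, no data set can give a value of $|Q_n|$ larger than $\{1+o(1)\}n/\sqrt2$.

We use the following conditions.
\begin{itemize}
\item[(A1)] $p\to\infty$ as $n\to\infty$.
\item[(A2)] $\X_i$ is normal with positive variances, and $\|\R\|_{\op}\le\Lambda$ for a constant $\Lambda$.
\item[(A3)] $\varepsilon_i$ is independent of $\X_i$, with mean zero, variance $\sigma^2>0$ and $E\varepsilon_i^4=O(\sigma^4)$.
\end{itemize}

\remark{1} There is no restriction on the growth of $p$, and $\R$ may be singular. Condition (A2) holds for the normal moving average designs in the simulations of Feng (2015). It is narrower than his factor model, and we do not treat non-normal predictors or diverging eigenvalues.
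\medskip

Besides $H_0$, we allow all alternatives for which
\begin{align}\label{alter}
n^2\sum_{k=1}^p\cor^4(X_{1k},\Delta_1)=o(p).
\end{align}

To describe the limit, let $\K=(r_{kl}^2)$ be the entrywise square of $\R$, and define
\[
h(y)=\max\{w'y:\ w\in\mathbb R^p,\ w\ge0,\ w'\K w\le1\}.
\]
Take independent vectors $\zeta\sim N(0,\K)$ and $\eta\sim N(0,\R)$, and put $\xi_k=(\eta_k^2-1)/\sqrt2$. Let
\begin{align}\label{delta}
\delta(t)=Eh^2(\zeta+t\xi),\qquad t_\pm=\inf\{t\ge0:\delta(\pm t)\ge d\},\qquad r_\pm=(1+t_\pm^2)^{-1/2}.
\end{align}
The numbers $r_\pm\in(0,1]$ depend only on $n$ and $\R$. The value $\delta(0)$ is the statistical dimension, in the sense of Amelunxen et al.\ (2014), of the cone $\{\K^{1/2}w:w\ge0\}$.

\begin{thm}
Suppose that (A1)--(A3) hold. Under $H_0$, and more generally under (\ref{alter}),
\[
\frac{\sqrt2\,Q_n^+}{n\,r_+}\cp1,\qquad\frac{\sqrt2\,Q_n^-}{n\,r_-}\cp1 .
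\]
\end{thm}

We have $r_\pm=1$ exactly when $\delta(0)\ge d$. Beyond this point much more is true.

\begin{thm}
Suppose that (A1) and (A2) hold. Let $\mathcal O$ be the set of matrices $\cP(\X\C^2\X')$ obtained from all changes of units.
\begin{itemize}
\item[(i)] If $\liminf\delta(0)/d>1$, then $\mathcal O=\cH$ with probability tending to one.
\item[(ii)] If $\limsup\delta(0)/d<1$, then $\mathcal O\cap(-\mathcal O)=\emptyset$ with probability tending to one.
\end{itemize}
\end{thm}

By (\ref{geom}), the event $\mathcal O=\cH$ has the following consequence. Given any other matrix of predictors with $n$ rows, there is one system of units in which $\X$ yields exactly the same $Z_n$ and $V_n$ as that matrix, for all vectors $\Delta$ at once.

The function $\delta$ can be bounded in terms of $\tr(\R^2)$. Write $x_+=\max(x,0)$ and $m(t)=E(\zeta_1+t\xi_1)_+^2$. The function $m$ does not depend on $\R$, and $m(0)=1/2$.

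\begin{pro}
(i) For every correlation matrix and every $t$,
\[
\frac{p^2}{\tr(\R^2)}\,m(t)\le\delta(t)\le p\,m(t).
\]
(ii) If $\|\R\|_{\op}\le\Lambda$ and $0\le t_1<t_2$, then $\delta(\pm t_2)-\delta(\pm t_1)\ge cp$, where $c>0$ depends only on $t_1$, $t_2$ and $\Lambda$.
\end{pro}

Thus, for given $n$ and $p$, independent predictors give the widest range. Moreover, case (i) of Theorem 2 occurs whenever
\[
\liminf\frac{p^2}{n^2\tr(\R^2)}>1 .
\]
This is the ratio in condition (C3) of Feng (2015). The example $\R=\I_p$ shows that the constant $1$ cannot be lowered.

\remark{2} The extreme units depend on the data, so these results do not contradict the validity of the test for units fixed in advance. Note also that (\ref{alter}) admits strong signals. If $\R=\I_p$ and the marginal correlations have equal size, it reads $n\sum_k\cor^2(X_{1k},\Delta_1)=o(p)$. Feng's power function tends to one once this quantity is of larger order than $\sqrt p$. Thus a signal that his test detects with probability tending to one can leave the range unchanged to first order.
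\medskip

Three cases show what the formula gives.
\begin{itemize}
\item[(i)] $p=o(n^2)$. The proof of Theorem 1 shows that $n^2r_\pm^2/2\sim Eh^2(\pm\xi)$. For $\R=\I_p$ we have $h(y)=\|y_+\|$, so
\[
\frac{Q_n^+}{\sqrt p}\cp\sqrt{a_0}\approx0.895,\qquad\frac{Q_n^-}{\sqrt p}\cp\sqrt{1-a_0}\approx0.446 .
\]
Here $a_0=E(\xi_1)_+^2=2\{\phi(1)+1-\Phi(1)\}$, with $\phi$ and $\Phi$ the standard normal density and distribution function.
\item[(ii)] $\R=\I_p$ and $p/n^2\to\gamma\in(0,1)$. The limits of $t_\pm$ are the positive roots of
\begin{align}\label{indep}
2\gamma\,m(\pm t)=1 .
\end{align}
If $\xi_1$ were replaced by a standard normal variable, both extreme cosines would have absolute value $\sqrt\gamma$. That replacement gives the right threshold $\gamma=1$, which is also the value $p\sim2d$ expected from Wendel (1962). It does not give the right range.
\item[(iii)] The predictors form $p/2$ independent pairs with correlation $\varrho$ within each pair. Then $h^2(\zeta)$ is a sum over pairs. Each term is the squared length of the projection of a planar standard normal vector onto a wedge of angle $\arccos\varrho^2$, and has mean $1/2+\pi^{-1}\arccos\varrho^2$. The threshold of Theorem 2 is therefore
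\[
\frac p{n^2}=\frac1{1-\pi^{-1}\arcsin\varrho^2}.
\]
It increases from $1$ to $2$ with $|\varrho|$, and equals $6/5$ at $\varrho^2=1/2$.
\end{itemize}

\section{Numerical Values}

Table 1 evaluates (\ref{indep}). It gives the value of $\gamma=p/n^2$ at which the largest cosine reaches $r$, and the value at which the smallest cosine reaches $-r$. The entries come from the trapezoidal rule and the identities
\[
m(t)=E\{(1+t^2\xi_1^2)\Phi(t\xi_1)+t\xi_1\phi(t\xi_1)\},\qquad m(t)+m(-t)=1+t^2 .
\]
They are values of the limit; no Monte Carlo study was carried out.

\begin{table}[ht]
\centering
\caption{Ratio $p/n^2$ needed to reach the cosine $\pm r$ with independent predictors}
\vspace{0.2cm}
\begin{tabular}{ccccccc}\hline
$t$&$r$&$m(t)$&$m(-t)$&cosine $r$&cosine $-r$&normal $\xi_1$\\\hline
2&0.447&3.560&1.440&0.14&0.35&0.20\\
1&0.707&1.214&0.786&0.41&0.64&0.50\\
1/2&0.894&0.662&0.588&0.76&0.85&0.80\\
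0&1.000&0.500&0.500&1.00&1.00&1.00\\\hline
\end{tabular}
\end{table}

In the rows with $r<1$, fewer predictors are needed to raise the statistic than to lower it by the same amount. This reflects the right skewness of $\xi_1$. For $n=50$ and $p=350$, the first row gives $nr_+/\sqrt2\approx16$, whereas the $5\%$ critical value is $1.645$.

\section{Appendix}

\subsection{Preliminary Lemmas}

Neither $\mathcal O$ nor $Q_n^\pm$ depends on the means and scales of the predictors. We may therefore take $\X=\Z\R^{1/2}$, where $\Z$ has independent standard normal entries. Let $x_1,\ldots,x_p$ be the columns of $\X$. For $w\in\mathbb R^p$, $B\in\Sym^n$ and $M\in\Sym^p$, define
\begin{gather*}
F(w)=\frac1{\sqrt2}\sum_kw_k(x_kx_k'-\I_n),\qquad A(w)=\cP F(w),\qquad M(w)=\R^{1/2}\diag(w)\R^{1/2},\\
J(B,M)=\frac{\tr(B\Z M\Z')-\tr B\,\tr M}{\sqrt2},\qquad\xi^B_k=\frac{x_k'Bx_k-\tr B}{\sqrt2}.
\end{gather*}
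Then $\cP(\X\C^2\X')=\sqrt2A(w)$ with $w_k=c_k^2$, and
\[
\la F(w),B\ra=J(B,M(w))=w'\xi^B .
\]
Write $\|w\|_K^2=w'\K w$ and $\cW=\{w\ge0:\|w\|_K\le1\}$. The row sums of $\K$ are at most $\Lambda$, so $\tr(\R^2)\le\Lambda p$ and $\|M(w)\|=\|w\|_K\le\sqrt\Lambda\|w\|$. Also $\|M(w)\|_{\op}\le\Lambda\|w\|_\infty$. Since $\K$ has nonnegative entries and unit diagonal,
\begin{align}\label{mono}
\|v\|\le\|v\|_K\le\|w\|_K\quad\text{whenever }0\le v\le w .
\end{align}
Thus $\cW$ lies in the unit ball, $h$ is convex and $1$-Lipschitz, and $\|y_+\|/\sqrt\Lambda\le h(y)\le\|y_+\|$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We use five known results, in which $g$ is a standard normal vector and $q\ge1$.
\begin{itemize}
\item[(T1)] For a square matrix $N$, $\|g'Ng-\tr N\|_{L_q}\le C(\sqrt q\|N\|+q\|N\|_{\op})$. This is the Hanson--Wright inequality (Rudelson and Vershynin 2013).
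\item[(T2)] For locally Lipschitz $f$, $\|f(g)-Ef(g)\|_{L_q}\le C\sqrt q\,(E\|\nabla f(g)\|^q)^{1/q}$ (Pisier 1986).
\item[(T3)] Let $(U_{ab})$ and $(V_{ab})$ be finite centered normal arrays with $EU_{ab}U_{a'b'}\ge EV_{ab}V_{a'b'}$, and with equality when $a=a'$. Then for any constants $\psi_{ab}$, $E\min_a\max_b(U_{ab}+\psi_{ab})\ge E\min_a\max_b(V_{ab}+\psi_{ab})$ (Gordon 1985).
\item[(T4)] Let $a_1,\ldots,a_N$ be independent centered vectors in $\mathbb R^D$ with $E\exp(|y'a_k|/\psi)\le2$ for all unit $y$. Let $s\le\min(N,D)$, $0<\theta<1$ and $\ell=1+\log(N\sqrt D/s^{3/2})$. Outside an event of probability at most $C\exp(-c\sqrt s\,\ell)+2\Pr(\max_k|\|a_k\|^2/D-1|\ge\theta)$,
\[
\Big|D^{-1}\big\|\textstyle\sum_kw_ka_k\big\|^2-1\Big|\le C(\psi+2)^2\sqrt{s/D}\,\ell+\theta
\]
for all unit $w$ with at most $s$ nonzero entries (Adamczak et al.\ 2011, Theorem 3.3).
\item[(T5)] For independent centered $N_i\in\Sym^p$, $E\|\sum_iN_i\|_{\op}\le C\{\log(2p)\sum_iE\|N_i\|_{\op}^2\}^{1/2}$. This is the matrix Khintchine inequality after symmetrization (Tropp 2015, Chapter 4).
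\end{itemize}
We also use two elementary facts. A variable exceeds three times its $L_q$ norm with probability at most $\exp(-q)$. The $L_q$ norm of a maximum of $\exp(2q)$ variables is at most $C$ times the largest of their $L_q$ norms.

The first lemma transfers (T4) to correlated predictors.

\begin{lem}
Let $p=O(n^2)$. Then $\Theta=\sup_{\|w\|=1}\|F(w)\|=O_p(n)$. If $s=o(n^2)$, then $\|A(w)\|^2=d\|w\|_K^2+o_p(n^2)$ uniformly over $\|w\|\le1$ with at most $s$ nonzero entries.
\end{lem}

\proof Let $\cL$ be $\cH$ or $\Sym^n$, with orthonormal basis $B_1,\ldots,B_D$. The matrix $\Psi=\sum_jB_j^2$ has trace $D$. It equals $(n+1)\I_n/2$ for $\Sym^n$, so in both cases its eigenvalues $\lambda_i$ lie in $[0,n]$. Let $a_k$ be the projection of $(x_kx_k'-\I_n)/\sqrt2$ onto $\cL$, and let $\Gamma(\X)$ be the Gram matrix of the $a_k$. By Wick's formula,
\begin{align}\label{wick}
\Gamma(\X)=D\K+2\R\circ(\X'\Psi\X-D\R)+\Gamma_4(\X).
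\end{align}
Here $\circ$ is the entrywise product, and the $(k,l)$ entry of $\Gamma_4(\X)$ is $\frac12\sum_j(x_k'B_jx_k)(x_l'B_jx_l)$ with each monomial replaced by its Wick product.

By rotation invariance, the middle term has the law of $2\sum_i\lambda_i\{\diag(\X_i)\R\,\diag(\X_i)-\K\}$. Since $\|\diag(\X_i)\R\,\diag(\X_i)\|_{\op}\le\Lambda\|\X_i\|_\infty^2$, (T5) shows that its expected operator norm is $O(n^{3/2}\log^{3/2}n)$.

Let $\X^\dagger$ be independent of $\X$, with independent $N(0,\Lambda\I_p-\R)$ rows. Then $\tilde\X=(\X+\X^\dagger)/\sqrt\Lambda$ has independent standard normal entries. The conditional expectation of a Wick product is the Wick product of the conditional expectations (Janson 1997, Chapter 4). Hence $\Gamma_4(\X)=\Lambda^2E\{\Gamma_4(\tilde\X)\mid\X\}$. Let $\|N\|_{(s)}$ be the supremum of $|w'Nw|$ over unit vectors with at most $s$ nonzero entries. Jensen's inequality and (\ref{wick}), applied to both $\X$ and $\tilde\X$, give
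\[
E\|\Gamma(\X)-D\K\|_{(s)}\le\Lambda^2E\|\Gamma(\tilde\X)-D\I_p\|_{(s)}+o(n^2).
\]

To bound the right side we may increase $s$ so that $s\ge n$, and add columns so that their number $N$ satisfies $D\le N\le Cn^2$. The vectors $a_k$ built from $\tilde\X$ are independent and satisfy the hypothesis of (T4) with a constant $\psi$, by (T1). The variable $\|a_k\|^2$ has mean $D$ and gradient $2\sqrt2a_k\tilde x_k$. By (T2), the $L_q$ norm of $\|a_k\|^2-D$ is $O(n^{3/2})$ for each fixed $q$. With $\theta=n^{-1/4}$, the exceptional probability in (T4) is therefore smaller than any power of $n$. The Cauchy--Schwarz inequality on the exceptional event gives, for $n\le s\le D$,
\[
E\|\Gamma(\tilde\X)-D\I_p\|_{(s)}\le CD\sqrt{s/D}\,\log(CD/s)+o(n^2).
\]
For $\cL=\cH$ and $s=o(n^2)$ this proves the second claim. For the first, take $\cL=\Sym^n$ and $s=D$, and split the coordinates of $w$ into $O(1)$ groups of size at most $D$.\qed

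The next lemma is a Gordon inequality for the quadratic forms $J$. Its interpolation step is the argument of Peccati and Turchi (2023). Let $G_1$ and $G_2$ be independent standard normal vectors of the Euclidean spaces $\Sym^n$ and $\Sym^p$, independent of $\Z$. We realize $\zeta$ through $\la G_2,M(w)\ra=w'\zeta$.

\begin{lem}
Let $(B_a)$ and $(M_b)$ be families in the unit balls of $\Sym^n$ and $\Sym^p$, with at most $\exp(H)$ pairs $(a,b)$. Suppose that $\sqrt H\|B_a\|_{\op}\|M_b\|_{\op}\le\theta$ for all $a,b$, where $0<\theta\le1$. Let $\mathsf M$ denote either $\min_a\max_b$ or $\min_b\max_a$. For any constants $\psi_{ab}$ and $1\le q\le H$, with probability at least $1-\exp(-q)$,
\[
\mathsf M\{J(B_a,M_b)+\psi_{ab}\}\ge E\,\mathsf M\{\|M_b\|\la G_1,B_a\ra+\|B_a\|\la G_2,M_b\ra+\psi_{ab}\}-C(\sqrt{H\theta}+\sqrt q).
\]
\end{lem}

\proof Transposing $\Z$ exchanges the two families, so take $\mathsf M=\min_a\max_b$. Write $i=(a,b)$, $j=(a',b')$ and $J_i=J(B_a,M_b)$. The gradient of $J_i$ in $\Z$ is $\sqrt2B_a\Z M_b$. Put
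\[
\chi_{ij}=\tfrac12\tr\{(\nabla J_i)'\nabla J_j\}.
\]
This is a quadratic form in $\Z$ with matrix $(M_bM_{b'})\otimes(B_aB_{a'})$. Its mean is $\la B_a,B_{a'}\ra\la M_b,M_{b'}\ra$. The matrix has Frobenius norm at most $\theta/\sqrt H$ and operator norm at most $\theta^2/H$. By (T1),
\begin{align}\label{kernel}
\big\|\max_{i,j}|\chi_{ij}-E\chi_{ij}|\big\|_{L_H}\le C\theta .
\end{align}

Let $W$ be an independent centered normal array with covariances $E\chi_{ij}$, and put
\[
f(x)=-\frac1\lambda\log\sum_a\Big[\sum_b\exp\{\lambda(x_{ab}+\psi_{ab})\}\Big]^{-1}.
\]
Then $|f(x)-\mathsf M(x+\psi)|\le H/\lambda$, and differentiation gives $\sum_{i,j}|\partial_{ij}f|\le4\lambda$. Since $J_i$ is a centered quadratic form, Gaussian integration by parts gives $E\{J_i\varphi(J)\}=\sum_jE\{\chi_{ij}\partial_j\varphi(J)\}$ for smooth $\varphi$ with bounded gradient. Therefore
\[
\Big|\frac{\partial}{\partial u}Ef(\sqrt uJ+\sqrt{1-u}\,W)\Big|=\frac12\Big|\sum_{i,j}E\{(\chi_{ij}-E\chi_{ij})\partial_{ij}f\}\Big|\le C\lambda\theta .
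\]
With $\lambda=\sqrt{H/\theta}$ we obtain $|E\mathsf M(J+\psi)-E\mathsf M(W+\psi)|\le C\sqrt{H\theta}$.

Add $\|B_a\|\|M_b\|g_0$ to $W_{ab}$, where $g_0$ is an independent standard normal variable. This changes $E\mathsf M(W+\psi)$ by at most one. The covariances of the new array exceed those of the normal array in the statement by
\[
(\|B_a\|\|B_{a'}\|-\la B_a,B_{a'}\ra)(\|M_b\|\|M_{b'}\|-\la M_b,M_{b'}\ra),
\]
which is nonnegative and vanishes for $a=a'$. So (T3) gives the required bound for $E\mathsf M(J+\psi)$. Finally, the gradient of $\mathsf M(J+\psi)$ has norm at most $(2\max_i\chi_{ii})^{1/2}$, which is bounded in $L_q$ by (\ref{kernel}). Now apply (T2).\qed

In Lemmas 3--5 we assume that $p/n^2$ is bounded away from zero and infinity. Put
\[
\tau=n^{-9/10},\qquad\epsilon_n=1/\log n,\qquad\cW_\tau=\{w\in\cW:\|w\|_\infty\le\tau\},\qquad h_\tau(y)=\max_{w\in\cW_\tau}w'y .
\]
A \emph{net} of a set means a maximal $\epsilon_n$-separated subset. Nets in the unit balls of $\Sym^n$ and $\mathbb R^p$ have $\exp\{O(n^2\log\log n)\}$ points. We always apply Lemma 2 with
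\begin{align}\label{param}
H=Cn^2\log\log n,\qquad\|B_a\|_{\op}\le n^{-1/4},\qquad\|M_b\|_{\op}\le\Lambda\tau,\qquad q=n^{39/20}.
\end{align}
For large $n$ we can then take $\theta=n^{-1/10}$, and the error term is $o(n)$. Let $\Omega(L,b)=Eh(\xi^L+b\zeta)$, and let $E_\zeta$ denote expectation over $\zeta$ alone. Since $E\|\xi^L\|^2=p\|L\|^2$ and $E\|\zeta\|^2=p$, the function $\Omega$ is $\sqrt p$-Lipschitz in each argument.

\begin{lem}
Let $L\in\Sym^n$ and $b$ be nonrandom, with $\|L\|+|b|$ bounded by a constant. With probability at least $1-\exp(-n^{8/5})$,
\[
|E_\zeta h_\tau(\xi^L+b\zeta)-\Omega(L,b)|\le Cn^{9/10}\log n .
\]
\end{lem}

\proof The entries of $w\in\cW$ that exceed $\tau$ sum to at most $1/\tau$. By (\ref{mono}), setting them to zero gives a point of $\cW_\tau$. Hence $0\le h(y)-h_\tau(y)\le\|y\|_\infty/\tau$. By (T1), $E\|\xi^L+b\zeta\|_\infty\le C\log n$, so the expectations differ by at most $Cn^{9/10}\log n$.

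The gradient of $E_\zeta h_\tau(\xi^L+b\zeta)$ in $\Z$ has norm at most $\sqrt2\max_{w\in\cW_\tau}\|L\Z M(w)\|\le C\tau\|\Z\|_{\op}$. For $q=n^{8/5}$ this is $O(n^{1/10})$ in $L_q$, and (T2) completes the proof.\qed

Lemma 4 will show that the range is at least as wide as claimed, and Lemma 5 that it is no wider.

\begin{lem}
For $B\in\Sym^n$ with $\|B\|=1$, let $L$ be the part of its spectral decomposition with eigenvalues larger than $n^{-1/4}$ in absolute value, and let $b=\|B-L\|$. Uniformly in $B$,
\[
\max_{w\in\cW}\la F(w),B\ra\ge\Omega(L,b)-b\sqrt d-o_p(n).
\]
Moreover $\Omega(L,b)\ge cn$, and $\Omega(L,b)\ge Eh\{(e'Le)\xi+b\zeta\}\ge bEh(\zeta)$ for every unit vector $e$.
\end{lem}

\proof Let $\Pi$ be the projection onto the range of $L$. Both $\Pi$ and $L$ have rank at most $n^{1/2}$ and operator norm at most one. A net of the triples $(\Pi,L,b)$ therefore has $\exp\{O(n^{3/2}\log n)\}$ points. Fix one of them, $(\Pi_0,L_0,b_0)$, and let $\cB_0$ be a net of
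\[
\{U\in\Sym^n:\ \Pi_0U=0,\ \|U\|_{\op}\le n^{-1/4},\ \|U\|\le1,\ |\|U\|-b_0|\le3\epsilon_n\}.
\]
If the triple of $B$ is within $\epsilon_n$ of $(\Pi_0,L_0,b_0)$, then $(\I_n-\Pi_0)(B-L)(\I_n-\Pi_0)$ belongs to this set and is within $2\epsilon_n$ of $B-L$. So $B$ is within $4\epsilon_n$ of $L_0+\cB_0$.

Condition on $\Pi_0\Z$. This determines $\xi^{L_0}$, and it is independent of the family $J(U,M(w))$, $U\in\cB_0$. Apply Lemma 2 with (\ref{param}), minimizing over $U\in\cB_0$ and maximizing over a net of $\cW_\tau$, with $\psi=w'\xi^{L_0}$. The expectation in that lemma is
\[
E\min_U\max_w\{\|w\|_K\la G_1,U\ra+\|U\|w'\zeta+w'\xi^{L_0}\},
\]
which is at least
\[
E_\zeta h_\tau(\xi^{L_0}+b_0\zeta)-b_0E\|G_1\|-C\epsilon_n(n+\|\xi^{L_0}\|).
\]
Here $E\|G_1\|\le\sqrt d+C$ and $\|\xi^{L_0}\|\le\Theta$. By Lemma 3, the first term is $\Omega(L_0,b_0)+o(n)$. The exceptional probabilities in Lemmas 2 and 3 sum to $o(1)$ over the net of triples. Passing from the nets to $B$ costs $O(\epsilon_n)(n+\Theta)=o_p(n)$. This proves the first claim.

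Since $\|L\|^2+b^2=1$, each coordinate of $y=\xi^L+b\zeta$ has mean zero, variance one and bounded fourth moment. Thus $E(y_k)_+=E|y_k|/2\ge c$, and $h(y)\ge\sum_k(y_k)_+/\sqrt{\Lambda p}$ gives $\Omega(L,b)\ge cn$. Finally, $E(\xi^L\mid\X'e)=(e'Le)\xi^{ee'}$, and $\xi^{ee'}$ has the law of $\xi$, which has mean zero. Jensen's inequality gives the last two bounds.\qed

Put $\omega(t)=Eh(\zeta+t\xi)$. Then $\omega(t)=\Omega(tee',1)$ for every unit vector $e$.

\begin{lem}
Fix $t\in\mathbb R$. Every $w\in\cW$ can be written as $u+v$, where $u,v\ge0$ and $u$ has at most $n^{19/10}$ nonzero entries, so that the following holds uniformly over $w\in\cW$ and unit vectors $e\in\mathbb R^n$. There is $B\in\cH$ with $\|B\|=1$, $|e'Be|\le\epsilon_n$ and
\[
\la A(w),B\ra\ge t\,v'\xi^{ee'}+\{\sqrt d-\omega(t)\}\|v\|_K-o_p(n).
\]
\end{lem}

\proof \emph{The split.} Let $w_{(s)}$ be the $s$th largest entry of $w$, and put $\kappa^2=11/\log n$. We have $\sum_sw_{(s)}^2\le1$, while the sum of $1/s$ over $n^{9/5}\le s\le n^{19/10}$ is $(\log n)/10+o(1)$. So for large $n$, some $s$ in this range has $sw_{(s)}^2\le\kappa^2$. Let $u$ consist of the $s$ largest entries of $w$. By (\ref{mono}), $v=w-u$ belongs to
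\[
\mathcal V_s=\{v\in\cW:\|v\|_\infty\le\kappa/\sqrt s\},
\]
and $\kappa/\sqrt s\le\kappa\tau$.

Now fix $s$ in this range, a set $\cS$ of $s$ indices, a point $u$ in a net of the unit ball of $\mathbb R^{\cS}$, and a point $e$ in a net of the unit sphere. There are $\exp\{O(n^{19/10}\log n)\}$ such choices. All $o(n)$ terms below are uniform over them. Let $\mathcal N$ be a net of $\mathcal V_s$, and let $\cB$ be a net of
\[
\{B\in\cH:\ Be=0,\ \|B\|=1,\ \|B\|_{\op}\le n^{-1/4}\}.
\]

\emph{Removing the predictors in $\cS$.} Let $\Pi$ be the projection of $\mathbb R^p$ onto the span of the columns of $\R^{1/2}$ indexed by $\cS$. Put $M^\perp(v)=(\I_p-\Pi)M(v)(\I_p-\Pi)$. For $v\in\mathcal V_s$, the difference $M(v)-M^\perp(v)$ has rank at most $2s$ and operator norm at most $2\Lambda\kappa/\sqrt s$. Hence
\begin{align}\label{small}
\|M(v)-M^\perp(v)\|\le3\Lambda\kappa .
\end{align}
By (T1), with probability at least $1-\exp(-H)$,
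\begin{align}\label{remove}
\max_{B\in\cB,\,v\in\mathcal N}|J(B,M(v))-J(B,M^\perp(v))|\le C(\kappa\sqrt H+Hn^{-1/4}\tau)=o(n).
\end{align}

\emph{The comparison.} Condition on $\Z\Pi$ and $\Z'e$. They determine $F(u)$, $\xi^{ee'}$ and
\[
\cB'=\{B\in\cB:|\la F(u),B\ra|\le\epsilon_n\|F(u)\|\}.
\]
The variables $J(B,M^\perp(v))$, $B\in\cB$, are functions of $(\I_n-ee')\Z(\I_p-\Pi)$, so they are independent of the conditioning.

Let $\bar G$ be the projection of $G_1$ onto $\{B\in\cH:Be=0,\la F(u),B\ra=0\}$. This space has dimension between $d-n-1$ and $d$, so $E|\|\bar G\|-\sqrt d|\le C$. By Jensen's inequality, $E\|\bar G\|_{\op}\le E\|G_1\|_{\op}\le C\sqrt n$. Thus, with probability $1-O(n^{-1/4})$, the matrix $\bar G/\|\bar G\|$ is within $\epsilon_n$ of a point of $\cB$, and that point lies in $\cB'$. It follows that $\cB'$ is nonempty and
\begin{align}\label{width}
E\Big(\sqrt d-\max_{B\in\cB'}\la G_1,B\ra\Big)_+=o(n),
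\end{align}
uniformly in the conditioning.

Apply Lemma 2 with (\ref{param}) to $J(B,M^\perp(v))$, minimizing over $v\in\mathcal N$ and maximizing over $B\in\cB'$, with
\[
\psi(v)=-t\,v'\xi^{ee'}-\{\sqrt d-\omega(t)\}\|v\|_K .
\]
By (\ref{small}), (\ref{width}) and the symmetry of the law of $G_2$, the expectation in that lemma is at least
\[
-E\max_{v\in\mathcal N}\{t\,v'\xi^{ee'}+\la G_2,M^\perp(v)\ra-\omega(t)\|v\|_K\}-o(n).
\]
The variable $\la G_2,M^\perp(v)\ra$ is the conditional expectation of $v'\zeta$ given $(\I_p-\Pi)G_2(\I_p-\Pi)$. By Jensen's inequality, replacing it by $v'\zeta$ can only increase the expected maximum. Put $y=t\xi^{ee'}+\zeta$. For $v\in\mathcal V_s$ we have $v/(\|v\|_K+\kappa)\in\cW_\tau$, and therefore
\[
v'y-\omega(t)\|v\|_K\le|h_\tau(y)-\omega(t)|+\kappa h_\tau(y).
\]
As a function of $G_2$, $h_\tau(y)$ is $1$-Lipschitz. So the $E_\zeta$-mean of the right side is $o(n)$ on the event of Lemma 3 with $(L,b)=(tee',1)$. That event is determined by $\Z'e$ and does not involve $\cS$ or $u$. It holds for all $\exp\{O(n\log\log n)\}$ net points $e$ with probability tending to one.

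The exceptional probabilities in Lemma 2 and (\ref{remove}) sum to $o(1)$ over all $(\cS,u,e)$. So with probability tending to one, for all these choices,
\[
\min_{v\in\mathcal N}\max_{B\in\cB'}\{\la F(v),B\ra+\psi(v)\}\ge-o(n).
\]

\emph{Leaving the nets.} For general $w=u+v$ and $e$, take net points within $\epsilon_n$ of $u$, $v$ and $e$, and the matrix $B$ that the last display provides for them. Then $|e'Be|\le\epsilon_n$ and $|\la F(u),B\ra|\le2\epsilon_n\Theta$. Since $v'\xi^{ee'}=\la F(v),ee'\ra$ and $\omega(t)=O(n)$, the other terms change by $O(\epsilon_n)(n+\Theta)=o_p(n)$.\qed

\subsection{Proof of Theorems 1 and 2}

We use Proposition 1, whose proof in Section 4.3 does not depend on this section.

\medskip\noindent\emph{Step 1: identities.} For $N\in\Sym^n$ and distinct indices, put $N_{ijkl}=N_{ik}-N_{il}-N_{jk}+N_{jl}$. This vanishes on $\cH^\perp$, which is spanned by the diagonal matrices and the matrices ${\bf 1}a'+a{\bf 1}'$. For $N\in\cH$ and fixed $i\ne k$, the zero row sums give
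\[
\sum_{j,l}^*N_{ijkl}=\{(n-2)(n-3)+2(n-3)+2\}N_{ik}=(n-1)(n-2)N_{ik}.
\]
By symmetry, $\sum^*N_{ijkl}\tilde N_{ijkl}=4(n-1)(n-2)\la\cP N,\cP\tilde N\ra$ for all $N,\tilde N\in\Sym^n$. This proves (\ref{geom}).

The off-diagonal entries of $\cP(ee')$ are $e_ie_j+(e_i^2+e_j^2)/(n-2)-1/\{(n-1)(n-2)\}$. Writing $\|y\|_e^2=\sum_ie_i^2(y_i-\bar y)^2$, we obtain
\begin{align}\label{quad}
y'\cP(ee')y=(e'y)^2-\frac n{n-2}\|y\|_e^2+\frac{\sum_i(y_i-\bar y)^2}{(n-1)(n-2)}.
\end{align}
Let $B_e=\cP(ee')/\|\cP(ee')\|$. Taking $y=e$ shows that
\begin{align}\label{deloc}
\sum_ie_i^4\cp0\quad\text{implies}\quad\|\cP(ee')\|\cp1\ \text{ and }\ \|B_e-ee'\|\cp0 .
\end{align}

Let $\mathcal C=\{A(w):w\ge0\}$. It is a closed convex cone and is the closure of $\mathcal O$. Let $\rho_\pm$ be the length of the projection of $\pm B_e$ onto $\mathcal C$, so that $\rho_\pm=\{\sup_{\C}\pm\rho(\C)\}_+$. Step 2 verifies the hypothesis of (\ref{deloc}). By (\ref{cosine}), Theorem 1 then reduces to $\rho_\pm/r_\pm\cp1$.

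For Theorem 2(i) it is enough to prove $\mathcal C=\cH$. Indeed, for any $N\in\cH$ we can then write $N-A({\bf 1})=A(w)$ with $w\ge0$, and $N=A(w+{\bf 1})\in\mathcal O$. For Theorem 2(ii) it is enough to prove that $A(w)\ne0$ for all nonzero $w\ge0$. By passing to subsequences, we may assume that $p/n^2$ has a limit in $[0,\infty]$.

\medskip\noindent\emph{Step 2: the response.} After a shift and a rescaling, $\Delta=\lambda\Z\nu+\varepsilon$, where $\|\nu\|=1$, $0\le\lambda\le1$, and $\Delta_1$ has variance one and bounded fourth moment. Hence $\sum_ie_i^4=O_p(1/n)$. Put $a=\R^{1/2}\nu$. Then $\|a\|^2\le\Lambda$ and $\cor(X_{1k},\Delta_1)=\lambda a_k$.

Let $z\sim N(0,\I_n)$ be independent of the data, and put $g=\Z\nu-z$ and $\X^0=\X-ga'$. Then $\X^0$ has the law of $\X$ and is independent of $\Delta$. So we can take $\eta=(\X^0)'e$ in the definition of $\xi$. Since $g'e=O_p(1+\lambda\sqrt n)$, condition (\ref{alter}) gives
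\begin{align}\label{four}
\|\X'e-\eta\|_4=|g'e|\,\|a\|_4=o_p(p^{1/4}).
\end{align}
In particular, when $p=O(n^2)$,
\begin{align}\label{nospike}
\max_k|e'x_k|=o_p(\sqrt n).
\end{align}
We also record that, by (T2) with $q=2$, the variables $h(\pm\xi)$ and $h(\zeta+t\xi)$ have variance $O(1+E\|\eta\|_\infty^2)=O(\log p)$ for fixed $t$. Thus $\delta(t)=\omega^2(t)+O(\log p)$.

\medskip\noindent\emph{Step 3: the case $p/n^2\to0$.} By Lemma 1 with $s=p$ and (\ref{mono}), $\|A(w)\|=\{1+o_p(1)\}\sqrt d\|w\|_K$ uniformly over $w\ge0$. This proves Theorem 2 in this case, since $\delta(0)/d\to0$. It also gives
\[
\rho_\pm=\{1+o_p(1)\}h(\pm\xi^{B_e})/\sqrt d .
\]

We claim that $\|\xi^{B_e}-\xi\|=o_p(\sqrt p)$. Apply (\ref{quad}) with $y=x_k$, and use the inequality $\{\sum_k(u_k^2-v_k^2)^2\}^{1/2}\le\|u-v\|_4\|u+v\|_4$. For the first term, (\ref{four}) gives $\sum_k\{(e'x_k)^2-\eta_k^2\}^2=o_p(p)$. For the second, let $x_k^0$ be the $k$th column of $\X^0$. Given $e$, the variable $\|x_k^0\|_e^2$ has mean $1-1/n$ and variance at most $2\sum_ie_i^4$. Also
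\[
\big|\|x_k\|_e-\|x_k^0\|_e\big|\le|a_k|\|g\|_e,\qquad\|g\|_e^4\le\sum_ie_i^4\sum_i(g_i-\bar g)^4=O_p(1).
\]
Hence $\sum_k(\|x_k\|_e^2-1)^2=o_p(p)$. The squares of the last terms in (\ref{quad}) sum to $O_p(p/n^2)$. With (\ref{deloc}), this proves the claim.

Now $Eh^2(\pm\xi)$ lies between $cp$ and $p$, and the variance of $h(\pm\xi)$ is $O(\log p)$. So $\rho_\pm^2=\{1+o_p(1)\}Eh^2(\pm\xi)/d$. On the other hand, since $h$ is $1$-Lipschitz,
\[
\big|\sqrt{\delta(\pm t)}-t\{Eh^2(\pm\xi)\}^{1/2}\big|\le\sqrt p\qquad(t\ge0).
\]
As $\delta(\pm t_\pm)=d$, we get $t_\pm^2\sim d/Eh^2(\pm\xi)\to\infty$. Therefore $r_\pm^2\sim Eh^2(\pm\xi)/d$, as required.

\medskip\noindent\emph{Step 4: Theorem 2 when $p/n^2$ has a finite positive limit.} Consider any set of unit matrices $B\in\cH$ on which, in the notation of Lemma 4 and for some constant $c_0>0$,
\begin{align}\label{crit}
\Omega(L,b)\ge(1+c_0)b\sqrt d-o_p(n)
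\end{align}
holds uniformly. On this set $\Omega(L,b)-b\sqrt d\ge c_0\Omega(L,b)/(1+c_0)-o_p(n)\ge cn-o_p(n)$. By Lemma 4, with probability tending to one the set does not meet the polar cone
\[
\mathcal C^\circ=\{B\in\cH:\la A(w),B\ra\le0\text{ for all }w\ge0\}.
\]
Under the hypothesis of (i), the bound $\Omega(L,b)\ge b\omega(0)$ gives (\ref{crit}) for all unit $B$. So $\mathcal C^\circ=\{0\}$, that is, $\mathcal C=\cH$.

Under the hypothesis of (ii), $\omega(0)\le(1-c_0)\sqrt d$ for some $c_0>0$ and large $n$. Let $w\ge0$ with $\|w\|_K=1$. Lemma 5 with $t=0$ gives
\[
\|A(w)\|\ge c_0\sqrt d\|v\|_K-o_p(n).
\]
Lemma 1, (\ref{mono}) and $\|u\|_K\ge1-\|v\|_K$ give
\[
\|A(w)\|\ge\|A(u)\|-\Theta\|v\|\ge\sqrt d-(\sqrt d+\Theta)\|v\|_K-o_p(n).
\]
Taking the larger of the two bounds, we obtain
\begin{align}\label{lower}
\min_{w\ge0,\,\|w\|_K=1}\|A(w)\|\ge\frac{c_0d}{(1+c_0)\sqrt d+\Theta}-o_p(n).
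\end{align}
Since $\Theta=O_p(n)$, this minimum is positive with probability tending to one, and its reciprocal is $O_p(1/n)$. This proves (ii).

\medskip\noindent\emph{Step 5: Theorem 1 when $p/n^2$ has a finite positive limit.} Fix one of the two signs. By Proposition 1(i), $t_\pm$ is bounded, so we may assume that $t_\pm\to t^*$.

For the lower bound, fix $t>t^*$ and put $r=(1+t^2)^{-1/2}$. By Proposition 1(ii), $\omega(\pm t)\ge(1+c_0)\sqrt d$ for some $c_0>0$ and large $n$. Suppose that $\rho_\pm\le r$. Subtract from $\pm B_e$ its projection onto $\mathcal C$ and normalize. This gives a unit matrix $B\in\mathcal C^\circ$ with
\[
\pm\la B,B_e\ra=\sqrt{1-\rho_\pm^2}\ge\sqrt{1-r^2}=tr .
\]
By (\ref{deloc}) and $\|B-L\|_{\op}\le n^{-1/4}$, we have $\pm e'Le\ge tr-o_p(1)$. Also $b^2=1-\|L\|^2\le1-(e'Le)^2$, so $b\le r+o_p(1)$. Therefore $\pm e'Le\ge tb-o_p(1)$. The function $x\mapsto Eh(x\xi+b\zeta)$ is convex, $\sqrt p$-Lipschitz and smallest at zero. So the last part of Lemma 4 gives
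\[
\Omega(L,b)\ge b\,\omega(\pm t)-o_p(n),
\]
which implies (\ref{crit}). By Step 4, with probability tending to one no such $B$ lies in $\mathcal C^\circ$. Hence $\Pr(\rho_\pm\le r)\to0$.

The upper bound is trivial if $t^*=0$. Otherwise fix $0<t<t^*$. For large $n$ we have $\omega^2(\pm t)\le\delta(\pm t)<d$. Proposition 1(ii) gives $\delta(0)\le d-cp$, so (\ref{lower}) holds. Let $w\ge0$ with $\|w\|_K=1$, and let $\rho_w$ be the cosine of the angle between $A(w)$ and $B_e$. Apply Lemma 5 with $\pm t$. Its matrix $B$ satisfies $\la B,B_e\ra=o_p(1)$, so uniformly in $w$,
\begin{align}\label{upper}
\|A(w)\|\sqrt{1-\rho_w^2}\ge\la A(w),B\ra-o_p(n)\ge\pm t\,v'\xi^{ee'}-o_p(n).
\end{align}

We next show that $\pm u'\xi^{ee'}\le o_p(n)$ uniformly. For the minus sign, $-u'\xi^{ee'}\le\|u\|_1\le n^{19/20}$. For the plus sign, let $s_1=\lceil n/\log n\rceil$. A given submatrix of $\X$ with $s_1$ columns has operator norm above $\sqrt\Lambda(\sqrt n+\sqrt{s_1}+x)$ with probability at most $\exp(-x^2/2)$, and there are $\exp\{O(n)\}$ such submatrices. Hence the $s_1$ largest of the numbers $(e'x_k)^2$ sum to $O_p(n)$, and the others are uniformly $O_p(\log n)$. By (\ref{nospike}),
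\[
(u'\xi^{ee'})_+^2\le\sum_{k:u_k>0}(e'x_k)^4\le O_p(n)\max_k(e'x_k)^2+O_p(n^{19/10}\log^2n)=o_p(n^2).
\]

We may therefore replace $v$ by $w$ in (\ref{upper}). By (\ref{deloc}) and $\Theta=O_p(n)$, we have $w'\xi^{ee'}=\rho_w\|A(w)\|+o_p(n)$. Dividing by $\|A(w)\|$ and using (\ref{lower}) gives $\sqrt{1-\rho_w^2}\ge\pm t\rho_w-o_p(1)$, uniformly in $w$. Thus $\rho_\pm\le(1+t^2)^{-1/2}+o_p(1)$. Letting $t$ approach $t^*$ in both bounds proves $\rho_\pm/r_\pm\cp1$.

\medskip\noindent\emph{Step 6: the case $p/n^2\to\infty$.} Here $\delta(0)\ge p/(2\Lambda)$, so $\delta(0)/d\to\infty$ and $r_\pm=1$ for large $n$. Keep only the first $\lceil2\Lambda n^2\rceil$ predictors. They satisfy (A2), and their own value of $\delta(0)$ is at least $n^2>2d$. By Step 4, they already give $\mathcal C=\cH$ with probability tending to one. On this event $\rho_\pm=1$. This completes the proof of both theorems.\qed

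\subsection{Proof of Proposition 1}

Optimizing over the length of $w$ gives
\begin{align}\label{var}
h^2(y)=\max_{w\ge0}(2w'y-w'\K w).
\end{align}
Let $y=\zeta+t\xi$. The upper bound in (i) follows from $h(y)\le\|y_+\|$. For the lower bound, take $w=ay_+$ in (\ref{var}). Since $E(y_k)_+(y_l)_+\le m(t)$ and the entries of $\K$ are nonnegative,
\[
\delta(t)\ge m(t)\{2ap-a^2\tr(\R^2)\}.
\]
The choice $a=p/\tr(\R^2)$ proves (i).

The function $\delta$ is convex, so $\delta(\pm t_2)-\delta(\pm t_1)\ge(1-t_1/t_2)\{\delta(\pm t_2)-\delta(0)\}$. For (ii) it is therefore enough to show that $\delta(t)-\delta(0)\ge cp$ for each fixed $t\ne0$. Let $\hat w$ be a measurable maximizer of (\ref{var}) at $y=\zeta$. Then $\hat w'\zeta=\hat w'\K\hat w=h^2(\zeta)$, and $E\|\hat w\|^2\le\delta(0)\le p$. By (i) and H\"older's inequality,
\[
\frac p{2\Lambda}\le E\hat w'\zeta\le(E\|\hat w\|_1)^{1/2}(E\|\hat w\|^2)^{1/4}(3p)^{1/4}.
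\]
So $E\|\hat w\|_1\ge cp$.

Put $\pi_k={\bf 1}\{t\xi_k>0\}-\Pr(t\xi_k>0)$. These variables are centered, bounded by one and independent of $\zeta$, and $E(t\xi_k\pi_k)=|t|E(\xi_1)_+$. For $0<a\le1$, take $w_k=\hat w_k(1+a\pi_k)$ in (\ref{var}) with $y=\zeta+t\xi$. This gives
\[
\delta(t)\ge(1-a^2)\delta(0)+2a|t|E(\xi_1)_+\,E\|\hat w\|_1\ge\delta(0)+(ca|t|-a^2)p .
\]
A small enough $a$ completes the proof.\qed

\subsection{Range Under Fixed Alternatives}

Lemmas 4 and 5 are uniform in $e$. When $p$ is at least of order $n^2$, this lets us drop both (\ref{alter}) and the linear model.

\begin{thm}
Suppose that (A2) holds and $\liminf p/n^2>0$. Let $\Delta$ be any random vector whose entries are not all equal, depending on $\X$ in any way, such that $\sum_ie_i^4\cp0$. Then
\[
\frac{\sqrt2\,Q_n^-}{n\,r_-}\cp1,\qquad\frac{\sqrt2\,Q_n^+}{n\,r_+}\ge1-o_p(1).
\]
If also the largest absolute sample correlation between $\Delta$ and a predictor tends to zero in probability, then $\sqrt2\,Q_n^+/(nr_+)\cp1$.
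\end{thm}

\proof Steps 4--6 use the response only through (\ref{deloc}) and (\ref{nospike}). The latter is needed only for the upper bound on $\rho_+$ when $p=O(n^2)$. In that case $\max_k\|x_k\|=O_p(\sqrt n)$, so the condition on the sample correlations implies (\ref{nospike}).\qed

Under (\ref{model}), (A2) and (A3), the condition $\sum_ie_i^4\cp0$ holds for every sequence of coefficient vectors. At these dimensions, therefore, no alternative changes the lower end of the range to first order, however strong the signal.

\section*{\small References}
{\footnotesize
\begin{description}
\item Adamczak, R., Litvak, A. E., Pajor, A. and Tomczak-Jaegermann, N. (2011). Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. {\it Constructive Approximation}, {\bf 34}, 61--88. Theorem numbers refer to arXiv:0904.4723.

\item Amelunxen, D., Lotz, M., McCoy, M. B. and Tropp, J. A. (2014). Living on the edge: phase transitions in convex programs with random data. {\it Information and Inference}, {\bf 3}, 224--294.

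\item Bandeira, A. S. and Maillard, A. (2025). Exact threshold for approximate ellipsoid fitting of random points. {\it Electronic Journal of Probability}, {\bf 30}.

\item Cortes, C., Mohri, M. and Rostamizadeh, A. (2012). Algorithms for learning kernels based on centered alignment. {\it Journal of Machine Learning Research}, {\bf 13}, 795--828.

\item de la Cerda, S., Potechin, A., Tulsiani, M. and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

\item Fan, J., Shao, Q.-M. and Zhou, W.-X. (2018). Are discoveries spurious? Distributions of maximum spurious correlations and their applications. {\it The Annals of Statistics}, {\bf 46}, 989--1017.

\item Feng, L. (2015). Scalar-invariant test for high-dimensional regression coefficients. arXiv:1502.04528.

\item Gardner, E. (1988). The space of interactions in neural network models. {\it Journal of Physics A}, {\bf 21}, 257--270.

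\item Goeman, J. J., van Houwelingen, H. C. and Finos, L. (2011). Testing against a high-dimensional alternative in the generalized linear model: asymptotic type I error control. {\it Biometrika}, {\bf 98}, 381--390.

\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. {\it Israel Journal of Mathematics}, {\bf 50}, 265--289.

\item Janson, S. (1997). {\it Gaussian Hilbert Spaces}. Cambridge University Press.

\item Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

\item Luo, S., Ma, J., Xu, C. and Wang, X. (2024). Precise analysis of covariance identifiability for activity detection in grant-free random access. arXiv:2406.01138.

\item Misiakiewicz, T. and Wen, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

\item Peccati, G. and Turchi, N. (2023). The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. {\it Stochastic Processes and their Applications}, {\bf 158}, 315--341.

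\item Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In {\it Probability and Analysis}, Lecture Notes in Mathematics, {\bf 1206}, 167--241. Springer.

\item Roy, S. N. (1953). On a heuristic method of test construction and its use in multivariate analysis. {\it The Annals of Mathematical Statistics}, {\bf 24}, 220--238.

\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. {\it Electronic Communications in Probability}, {\bf 18}, no.\ 82.

\item Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. {\it The Annals of Statistics}, {\bf 42}, 2382--2412.

\item Tropp, J. A. (2015). An introduction to matrix concentration inequalities. {\it Foundations and Trends in Machine Learning}, {\bf 8}, 1--230.

\item Wen, G. G., Hu, H., Lu, Y. M., Fan, Z. and Misiakiewicz, T. (2025). When does Gaussian equivalence fail and how to fix it: non-universal behavior of random features with quadratic scaling. Preprint.

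\item Wendel, J. G. (1962). A problem in geometric probability. {\it Mathematica Scandinavica}, {\bf 11}, 109--111.

\item Zhong, P.-S. and Chen, S. X. (2011). Tests for high-dimensional regression coefficients with factorial designs. {\it Journal of the American Statistical Association}, {\bf 106}, 260--274.
\end{description}}
\end{document}
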